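\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[thm]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sdl}{\underline{\sigma}}
\newcommand{\sdr}{\overline{\sigma}}
\newcommand{\seq}{\dashrightarrow}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Cb}{C_{\mathrm{b.Lip}}}
\newcommand{\Cl}{C_{\mathrm{l.Lip}}}
\newcommand{\Cp}{C_{\mathrm{pol}}}

\begin{document}

\title{Three Types of Independence, One Recursion:\\
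a Short Proof of the Semi-$G$-normal Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $G$-expectation framework, a semi-$G$-normal variable is the product of a maximally distributed variable and a standard normal variable independent from it. Li, Kulperger and Yu represented the sublinear expectation of a function of $n$ such variables, under three types of independence, as a maximum over classical volatility models. Their proof treats the three types separately and rests on a chain of auxiliary results. We give a self-contained proof from a single lemma, which is established by the usual backward recursion. The simplification comes from treating a maximal variable as a volatility with constant noise, and a normal variable as a noise with constant volatility. The three representations then become the same statement, applied to three lists of variables. The proof covers all continuous test functions of polynomial growth and shows that the maxima are attained. We make explicit one condition that the original proof uses tacitly, namely that each noise term is independent of the past. The statement is false without it.
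\end{abstract}

\section{Introduction}

Under a sublinear expectation, a random vector need not have a single law. A concrete way to describe it is to give a family of classical models whose upper envelope is its sublinear expectation. Li, Kulperger and Yu (2021), cited below as LKY, found such families for vectors with semi-$G$-normal components. This is their main result (Theorem 3.24 of the full version), and the purpose of this paper is to prove it more simply.

\subsection{Background and earlier work}

The framework, with its asymmetric notion of independence, is due to Peng; see Peng (2019). Li and Kulperger (2018) introduced the semi-$G$-normal distribution in order to approximate $G$-normal expectations by iterated maximization. LKY then showed that semi-sequential independence corresponds to volatilities independent of the noise, whereas sequential and fully-sequential independence correspond to volatilities that may react to past observations.

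Several other works connect sublinear expectations with discrete-time control. Dolinsky, Nutz and Soner (2012) approximate the $G$-expectation by controlled random walks. Fang, Peng, Shao and Song (2019, Section 4.1) write a supremum over feedback volatilities as a sublinear expectation, for functions of a normalized sum. X.~Li (2021, Proposition 3.5) realizes sequential independence through a family of measures with dominated conditional laws. These results concern the sequential case.

The only proof of the full theorem known to us is that of LKY, and we compare with it. The subject is developed further in the thesis of Y.~Li (2022) and in a later account cited by Li, Yu and Kulperger (2026). We have not consulted the thesis or that account.

\subsection{The structure of the existing proof}

The proof in Section 6.4 of LKY has three branches. All numbers in the following list refer to that paper.
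\begin{enumerate}
\item[A1] (Semi-sequential case) The vector is first identified as a multivariate semi-$G$-normal (Theorem 3.22). This uses the rules for regrouping independent vectors (Section 2.2), the joint law of independent maximal variables (Proposition 3.6) and an equivalent form of the independence (Theorem 3.18). The representation of that multivariate law is then applied (Theorem 3.14, based on Propositions 3.2 and 3.4).
\item[A2] (Sequential case) Three inequalities are proved by induction, using the univariate representation (Theorem 3.10) and local Lipschitz estimates.
\item[A3] (Fully-sequential case) The regrouping rules reduce this case to A2.
\end{enumerate}

\subsection{The main tool and results of this paper}

Our tool is the observation that the maximal, normal and semi-$G$-normal distributions all have the form
\[
g\longmapsto\max_{v\in J}\E[g(v\xi)],
\]
once the interval $J$ is allowed to be a point and the noise $\xi$ is allowed to be a constant. Each of the three types of independence is, by definition, the sequential independence of a list of such variables. Lemma \ref{lem:main} represents any such list by the controls that do not anticipate the noise. For the three lists in question, these controls are exactly the model families $\cS_n$ and $\cL_n^*$ of LKY. Thus A1 and A3 disappear, together with the results behind them. The local Lipschitz estimates in A2 disappear as well, because the recursion needs only continuity and polynomial growth.

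The recursion itself is not new. It is dynamic programming (Bellman, 1957; Bertsekas and Shreve, 1978), and it already drives A2 and the algorithm of Li and Kulperger (2018). Our contribution is the reduction of the whole theorem to this one argument. The proof also covers two points that LKY pass over: the measurability of the maximizer, and the use of unbounded test functions when independence is defined by bounded ones.

Section \ref{sec:basic} recalls the definitions. Section \ref{sec:main} states the lemma and deduces the theorem, and Section \ref{sec:ext} treats other orders of independence. The lemma is proved in Section \ref{sec:proofs}, using only elementary measure theory.

\section{Basic settings}\label{sec:basic}

As in LKY, let $\mathcal{P}$ be a nonempty set of probability measures on a measurable space, and put
\[
\cE[X]=\sup_{Q\in\mathcal{P}}\E_Q[X]
\]
whenever $X$ is bounded below or $\cE[|X|]<\infty$. Write $\Cb$ for the bounded Lipschitz functions, and $\Cp$ for the continuous functions satisfying $|f(x)|\le C(1+|x|^p)$ for some $C,p>0$. The class $\Cp$ contains the class $\Cl$ of test functions used by LKY. For vectors, write
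\[
x_{(k)}=(x_1,\dots,x_k),\qquad x*y=(x_1y_1,x_2y_2,\dots).
\]
Fix $I=[\sdl,\sdr]$ with $0\le\sdl\le\sdr<\infty$.

\begin{defn}[Sequential independence]
We write $X_1\seq\cdots\seq X_m$ if, for $2\le k\le m$ and all $g\in\Cb(\R^k)$,
\begin{equation}\label{eq:indep}
\cE[g(X_{(k)})]=\cE\bigl[\cE[g(x,X_k)]_{x=X_{(k-1)}}\bigr].
\end{equation}
\end{defn}

\begin{defn}[Semi-$G$-normal distribution]\label{def:semi}
A variable $V$ is \emph{maximal} on $I$, and a variable $\eta$ is \emph{standard normal}, if for all $g\in\Cb(\R)$ they satisfy, respectively,
\[
\cE[g(V)]=\max_{v\in I}g(v),\qquad
\cE[g(\eta)]=\frac1{\sqrt{2\pi}}\int g(z)e^{-z^2/2}\,dz .
\]
If moreover $V\seq\eta$, then $W=V\eta$ is \emph{semi-$G$-normal} with variance interval $[\sdl^2,\sdr^2]$.
\end{defn}

\begin{defn}[Three types of independence]
Semi-$G$-normal variables $W_t=V_t\eta_t$, $1\le t\le n$, are
\begin{enumerate}
\item \emph{semi-sequentially independent} if $V_1\seq\cdots\seq V_n\seq\eta_1\seq\cdots\seq\eta_n$;
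\item \emph{sequentially independent} if $W_1\seq\cdots\seq W_n$;
\item \emph{fully-sequentially independent} if $V_1\seq\eta_1\seq\cdots\seq V_n\seq\eta_n$.
\end{enumerate}
\end{defn}

\section{Main results: one lemma and three representations}\label{sec:main}

\subsection{Setup in a classical probability space}

Take any classical probability space, with probability $\Prob$ and expectation $\E$, that carries independent $N(0,1)$ variables $\epsilon_1,\dots,\epsilon_n$. Classical independence is written $\indep$. A \emph{volatility} is an $I^n$-valued random vector $\sigma$ on this space, and its observations are $Y_t=\sigma_t\epsilon_t$. Let $\cY_t$ be the $\sigma$-field generated by $Y_{(t)}$, and $\cF_t$ the one generated by $(\sigma_{(t)},\epsilon_{(t)})$, both augmented by the null sets. The three families of models are
\begin{align*}
\cS_n&=\{\sigma:\ \sigma\indep\epsilon\},\\
\cL_n&=\{\sigma:\ \sigma_t\text{ is $\cY_{t-1}$-measurable for all }t\},\\
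\cL_n^*&=\{\sigma:\ \epsilon_t\indep\cF_{t-1}\text{ and }(\sigma_t\indep\epsilon_t)\mid\cF_{t-1}\text{ for all }t\}.
\end{align*}
LKY do not write the condition $\epsilon_t\indep\cF_{t-1}$ in their definition of $\cL_n^*$. Their proof uses it when it conditions on the past, and Remark \ref{rem:needed} shows that it cannot be dropped.

The conditional independence in $\cL_n^*$ says that $\Prob(\epsilon_t\in B\mid\cF_{t-1},\sigma_t)=\Prob(\epsilon_t\in B\mid\cF_{t-1})$ for all Borel sets $B$. The other condition says that the right side equals $\Prob(\epsilon_t\in B)$. Hence
\begin{equation}\label{eq:Lstar}
\sigma\in\cL_n^*\iff\epsilon_t\indep(\sigma_{(t)},\epsilon_{(t-1)})\text{ for all }t.
\end{equation}
Also, $\sigma\in\cS_n$ means that $\sigma,\epsilon_1,\dots,\epsilon_n$ are mutually independent, so
\begin{equation}\label{eq:S}
\sigma\in\cS_n\iff\epsilon_t\indep(\sigma_{(n)},\epsilon_{(t-1)})\text{ for all }t.
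\end{equation}
If $\sigma\in\cL_n$, then by induction each $\sigma_t$ is almost surely a Borel function of $\epsilon_{(t-1)}$. Therefore $\cL_n\subset\cL_n^*$.

\subsection{Preparation: a list of scaled noises}\label{subsec:prep}

Let $J_1,\dots,J_m$ be nonempty compact intervals, possibly single points. Let $\xi_1,\dots,\xi_m$ be independent classical variables with finite moments of all orders, possibly constants.

\begin{defn}
A variable $X$ has \emph{type} $(J_k,\xi_k)$ if
\begin{equation}\label{eq:type}
\cE[g(X)]=\max_{v\in J_k}\E[g(v\xi_k)]\qquad\text{for all }g\in\Cb(\R).
\end{equation}
A \emph{control} is a classical random vector $\alpha$ with values in $J_1\times\dots\times J_m$ such that
\begin{equation}\label{eq:control}
\xi_k\indep(\alpha_{(k)},\xi_{(k-1)})\qquad\text{for all }k.
\end{equation}
It is a \emph{feedback control} if $\alpha_1$ is constant and each later $\alpha_k$ is a Borel function of $(\alpha*\xi)_{(k-1)}$.
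\end{defn}

The distributions \eqref{eq:type} are members of the semi-$G$-family in Section 5.1 of LKY.

\begin{lem}\label{lem:main}
For $f\in\Cp(\R^m)$, let $M(f)=\sup_\alpha\E[f(\alpha*\xi)]$, where $\alpha$ runs over all controls.
\begin{enumerate}
\item[(a)] $M(f)$ is finite and is attained by a feedback control.
\item[(b)] If $X_1\seq\cdots\seq X_m$ and each $X_k$ has type $(J_k,\xi_k)$, then $\cE[|f(X)|]<\infty$ and $\cE[f(X)]=M(f)$.
\end{enumerate}
\end{lem}

The proof is in Section \ref{sec:proofs}.

\subsection{The three representations}

\begin{thm}[LKY, Theorem 3.24, there for $\varphi\in\Cl$]\label{thm:main}
Let $W=(W_1,\dots,W_n)$ have semi-$G$-normal components with variance interval $[\sdl^2,\sdr^2]$, and let $\varphi\in\Cp(\R^n)$. Under each of the three types of independence, $\cE[|\varphi(W)|]<\infty$. In the semi-sequential case,
\begin{equation}\label{eq:repS}
\cE[\varphi(W)]=\max_{\sigma\in\cS_n}\E[\varphi(\sigma*\epsilon)].
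\end{equation}
In the sequential and fully-sequential cases, with $\cL_n^*$ as in \eqref{eq:Lstar},
\begin{equation}\label{eq:repL}
\cE[\varphi(W)]=\max_{\sigma\in\cL_n^*}\E[\varphi(\sigma*\epsilon)]
=\max_{\sigma\in\cL_n}\E[\varphi(\sigma*\epsilon)].
\end{equation}
\end{thm}

\begin{proof}
By Definition \ref{def:semi}, $V_t$ has type $(I,1)$ and $\eta_t$ has type $(\{1\},\epsilon_t)$. We apply Lemma \ref{lem:main} to each column of the following table.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|ccc}
 &\text{semi-sequential}&\text{fully-sequential}&\text{sequential}\\ \hline
X&(V_1,\dots,V_n,\eta_1,\dots,\eta_n)&(V_1,\eta_1,\dots,V_n,\eta_n)&(W_1,\dots,W_n)\\
\xi&(1,\dots,1,\epsilon_1,\dots,\epsilon_n)&(1,\epsilon_1,\dots,1,\epsilon_n)&(\epsilon_1,\dots,\epsilon_n)\\
\alpha&(\sigma_1,\dots,\sigma_n,1,\dots,1)&(\sigma_1,1,\dots,\sigma_n,1)&(\sigma_1,\dots,\sigma_n)\\
f(x)&\varphi(x_1x_{n+1},\dots,x_nx_{2n})&\varphi(x_1x_2,\dots,x_{2n-1}x_{2n})&\varphi(x)
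\end{array}
\]
In every column, $f\in\Cp$, $f(X)=\varphi(W)$ and $f(\alpha*\xi)=\varphi(\sigma*\epsilon)$. Constants play no role in independence, so \eqref{eq:control} is the condition in \eqref{eq:S} for the first column, and the condition in \eqref{eq:Lstar} for the other two.

The first column gives \eqref{eq:repS}. For $n=1$ its maximum is attained at a constant, by (a). So each $W_t$ has type $(I,\epsilon_t)$, as the third column requires. The second and third columns now give the first equality in \eqref{eq:repL}. Finiteness is part of (b) in each case.

Finally, part (a) does not involve $X$. For the third column it says that the maximum over $\cL_n^*$ is attained in its subset $\cL_n$. This is the second equality in \eqref{eq:repL}.
\end{proof}

\begin{rem}[The noise must be independent of the past]\label{rem:needed}
Let $n=2$ and $\sdl<\sdr$. Put $\sigma_1=\sdr$ on $\{\epsilon_2>0\}$ and $\sigma_1=\sdl$ elsewhere, and put $\sigma_2=\sdr$. For $t=1,2$, the variables $\sigma_t$ and $\epsilon_t$ are independent, both unconditionally and given $\cF_{t-1}$. However,
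\[
\E[Y_1^2Y_2]=\sdr(\sdr^2-\sdl^2)/\sqrt{2\pi}>0,
\]
whereas \eqref{eq:repL} gives $\cE[W_1^2W_2]=0$ when $W_1\seq W_2$. So \eqref{eq:repL} fails if the condition $\epsilon_t\indep\cF_{t-1}$ is removed from $\cL_n^*$.
\end{rem}

\section{Conclusions and an extension}\label{sec:ext}

The families $\cS_n$ and $\cL_n^*$ express one rule: each noise term is independent of everything listed before it. They differ because the lists are ordered differently. Section 5.3 of LKY describes, without proof, the models that belong to some intermediate orders when $n=3$. The same lemma handles every order.

\begin{cor}
Let $V_1,\dots,V_n$ be maximal on $I$ and let $\eta_1,\dots,\eta_n$ be standard normal. Suppose that these $2n$ variables are sequentially independent in some order. Then, for $\psi\in\Cp(\R^{2n})$,
\[
\cE[\psi(V,\eta)]=\max_\sigma\E[\psi(\sigma,\epsilon)],
\]
where each $\sigma_t$ runs over the $I$-valued Borel functions of those $\epsilon_s$ for which $\eta_s$ precedes $V_t$.
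\end{cor}

\begin{proof}
Apply Lemma \ref{lem:main} with $(\alpha_k,\xi_k)=(\sigma_t,1)$ at the position of $V_t$, and $(\alpha_k,\xi_k)=(1,\epsilon_t)$ at the position of $\eta_t$. By induction along the list, the feedback controls correspond exactly to the stated volatilities.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs in Section \ref{subsec:prep}}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Put $f_m=f$. For $k=m,\dots,1$ and $x\in\R^{k-1}$, define
\[
h_k(x,v)=\E[f_k(x,v\xi_k)],\qquad f_{k-1}(x)=\max_{v\in J_k}h_k(x,v).
\]
These functions are continuous and of polynomial growth, by dominated convergence and the compactness of $J_k$. The last one, $f_0$, is a number. Let $a_k(x)$ be the smallest maximizer of $h_k(x,\cdot)$ on $J_k$. The function $a_k$ is Borel, because for each $c\in J_k$ the set
\[
\{a_k\le c\}=\Bigl\{x:\max_{v\in J_k,\,v\le c}h_k(x,v)=f_{k-1}(x)\Bigr\}
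\]
is closed.

\medskip
\noindent\textbf{(Part (a))} Let $\alpha$ be a control and put $Z=\alpha*\xi$. Since $\xi_k\indep(Z_{(k-1)},\alpha_k)$, Fubini's theorem gives
\[
\E[f_k(Z_{(k)})]=\E[h_k(Z_{(k-1)},\alpha_k)]\le\E[f_{k-1}(Z_{(k-1)})].
\]
Hence $\E[f(Z)]\le f_0$. Now choose successively $\alpha_k=a_k(Z_{(k-1)})$ for $k=1,\dots,m$. Each $\alpha_k$ is a Borel function of $\xi_{(k-1)}$, so \eqref{eq:control} holds and $\alpha$ is a feedback control. For this control every inequality above is an equality. Thus $M(f)=f_0$, and this value is attained.

\medskip
\noindent\textbf{(Part (b), bounded Lipschitz case)} If $f\in\Cb$, then every $f_k$ is in $\Cb$, since averaging and maximizing preserve bounds and Lipschitz bounds. By \eqref{eq:type}, $\cE[f_k(x,X_k)]=f_{k-1}(x)$. So \eqref{eq:indep} gives
\[
\cE[f_m(X_{(m)})]=\cE[f_{m-1}(X_{(m-1)})]=\dots=f_0=M(f).
\]

\medskip
\noindent\textbf{(Part (b), general case)} Both $\cE[g(X)]$ and $M(g)$ are suprema of integrals of $g$ against probability measures that do not depend on $g$. By monotone convergence and the interchange of two suprema, both commute with increasing limits of functions bounded below. Any $g\in\Cp$ that is bounded below is the increasing limit, as $j\to\infty$, of the bounded Lipschitz functions
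\[
x\longmapsto\inf_y\{\min(g(y),j)+j|x-y|\}.
\]
Hence $\cE[g(X)]=M(g)<\infty$ for such $g$, and in particular for $g=|f|$, $g=f^2$ and $g=\max(f,-j)$. Since
\[
f\le\max(f,-j)\le f+f^2/j,
\]
both $\cE[f(X)]$ and $M(f)$ lie within $M(f^2)/j$ of $M(\max(f,-j))$. Letting $j\to\infty$ gives $\cE[f(X)]=M(f)$.
\end{proof}

The last step uses the classical Lipschitz regularization of a continuous function. Related extensions of the class of test functions, under moment or tail assumptions, appear in Peng (2019, Lemma 2.4.12) and in Li, Yu and Kulperger (2026, Section 2.3).

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Bellman, R. (1957). \emph{Dynamic Programming}. Princeton University Press.

\item Bertsekas, D. P. and Shreve, S. E. (1978). \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press.

\item Dolinsky, Y., Nutz, M. and Soner, H. M. (2012). Weak approximation of $G$-expectations. \emph{Stochastic Processes and their Applications}, 122:664--675. arXiv:1103.0575.

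\item Fang, X., Peng, S., Shao, Q.-M. and Song, Y. (2019). Limit theorems with rate of convergence under sublinear expectations. \emph{Bernoulli}, 25(4A):2564--2596. arXiv:1711.10649.

\item Li, X. (2021). Pseudo-independence, independence and related limit theorems under sublinear expectations. arXiv:2105.14928.

\item Li, Y. (2022). \emph{Statistical Roles of the $G$-expectation Framework in Model Uncertainty: the Semi-$G$-structure as a Stepping Stone}. PhD thesis, University of Western Ontario.

\item Li, Y. and Kulperger, R. (2018). An iterative approximation of the sublinear expectation of an arbitrary function of $G$-normal distribution and the solution to the corresponding $G$-heat equation. arXiv:1804.10737.

\item Li, Y., Kulperger, R. and Yu, H. (2021). Semi-$G$-normal: a hybrid between normal and $G$-normal (full version). arXiv:2104.04910.

\item Li, Y., Yu, H. and Kulperger, R. (2026). Ambiguity operator under sublinear expectations. arXiv:2612.25210.

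\item Peng, S. (2019). \emph{Nonlinear Expectations and Stochastic Calculus under Uncertainty}. Springer.
\end{list}

\end{document}
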